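# Solvability of Distributed Fixed-Time Consensus for Analytic Nonlinear Multi-Agent Systems Over Directed Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines which real-analytic, forward complete nonlinear agents can reach exact output consensus at a pre-assigned time from exact samples of summed relative outputs. The agents share a clock and a model. They have no labels, exchange no messages, do not measure their own states, and apply no input while they measure only zeros. Let $T^*$ be the infimum of the times within which a fully informed follower can always join the unforced output of a leader. No protocol has a settling time below $T^*$. For each settling time above $T^*$, one protocol works for networks of every size. The topology may switch arbitrarily among finitely many unknown weighted directed graphs, provided that the edges present at infinitely many sampling instants contain a spanning tree. For at most $\bar N$ agents of dimension $n$ over a fixed unweighted graph with a spanning tree, $2(n+1)\bar N+1$ samples suffice and at least $\bar N-1$ are needed. The results are existence theorems. They are applied to formation flying of underactuated spacecraft with unknown masses, inertias and attitudes.

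## I. Introduction

Consensus protocols make a group of agents agree using local relative information. For first-order agents, asymptotic consensus over directed and switching graphs is well understood [1]–[3]. Tasks such as spacecraft formation flying ask for more: agreement should be exact by a deadline that depends on neither the initial states nor the network. The basic question is for which agents this is possible, and how early the deadline can be.

Finite-time consensus was studied in [4], and prescribed-time consensus of integrators in [5]. Zhao, Liu and Chen [6] showed by motion planning that controllable linear agents can agree at any pre-assigned time over any fixed directed graph with a spanning tree. Their protocol uses infinitely many samples of the relative state. They left open the case of nonlinear agents over directed switching graphs. Switching graphs were treated for double integrators in [7]. Other results are tied to particular structures, such as first-order agents with Lipschitz drift [8] or high-order agents with matched disturbances [9]; see the survey [10]. For a fixed linear iteration, finitely many local values determine the limit [11], [12]. No solvability criterion appears to be known for general nonlinear agents with relative information only.

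The difficulty is that a nonlinear motion plan depends on the agent's own state, which is not measured. An agent can try to learn by probing. However, its neighbors probe at the same time, it sees only a sum of their responses and its own, and the terms of that sum may change at every sample.

This note resolves the problem for analytic, forward complete agents with exact samples and a common clock. First, the infimum of the achievable settling times for all networks equals that for one fully informed follower and one leader (Theorem 1). No observability, normal form, dwell time or bound on the gaps between connections is assumed. The graph ranges over a finite unknown set, and its recurring edges must contain a spanning tree. Second, if the network size is bounded and the weights are rational, a number of samples linear in that bound suffices (Theorem 2). This holds for fixed graphs with a spanning tree, and for graphs that are jointly strongly connected over sample blocks of known length. Finally, for controllable agents with relative state measurements, fixed unweighted graphs of bounded size and bounded initial states, any terminal accuracy is attained under sufficiently small noise (Theorem 3).

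Several ideas are borrowed. Signaling through the plant is classical in decentralized control [13]. The dimension count in Lemma 2 follows Sussmann's universal inputs [14] and Sontag's theorem on $2r+1$ experiments [15]. Grouping anonymous agents by their observations, and waiting for a round in which no group splits, comes from distributed computing; see [16]. The graph of recurring edges appears in [17]. The algorithms in [16], [17] exchange messages. The main new step here is Lemma 3, which shows that summed responses determine a correct motion plan even when they determine neither the state nor the graph.

*Notations*: $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Vector inequalities and the sine of a vector are taken entrywise. Multi-index notation is used for $H^\alpha$ and $\alpha!$. Analytic means real-analytic.

## II. Notation and Preliminaries

A weighted directed graph on a finite set $V$ is given by numbers $a_{ij}\ge 0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a *neighbor* of $i$. The Laplacian is defined by
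$$(Lw)_i=\sum_j a_{ij}(w_i-w_j).$$
It acts coordinatewise when the entries $w_i$ are vectors.

A nonempty set of vertices is *closed* if it contains all neighbors of its members. A *root* is a vertex from which every vertex can be reached, so a graph has a spanning tree exactly when it has a root. In that case the set $R$ of roots is closed and lies in every closed set. A graph without a spanning tree has two disjoint closed sets.

Two standard facts on differential equations are used [18]. Solutions of analytic equations depend analytically on time, initial state and parameters. Solutions also converge when the inputs converge almost everywhere with a common bound.

## III. Distributed Fixed-Time Consensus Control for Nonlinear Multi-Agent Systems Over Directed Switching Graphs

Consider $N$ agents
$$\dot x_i=f(x_i,u_i),\qquad y_i=c(x_i)\in\mathbb R^p,\qquad x_i\in M,\quad u_i\in\mathcal U\subset\mathbb R^m. \tag{1}$$
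An *input* is a measurable, locally bounded function $v:[0,\infty)\to\mathcal U$.

**Assumption 1.** $M$ is a second countable analytic manifold of dimension $n$. The map $f$ is analytic on $M\times\mathbb R^m$, and $c$ is analytic and not constant. The set $\mathcal U$ is convex and contains a cube $[-\epsilon,\epsilon]^m$ with $\epsilon>0$. Solutions exist on $[0,\infty)$ for all initial states and inputs.

Write $Y(t,x,v)$ for the output at time $t$ from the state $x$ under the input $v$.

A *scenario* consists of a number $N$, initial states, and a weighted graph $\mathcal G(t)$ that takes finitely many values. The switching is otherwise arbitrary. Agent $i$ can sample only
$$z_i(t)=\sum_j a_{ij}(t)\big(y_i(t)-y_j(t)\big). \tag{2}$$

**Definition 1.** A *protocol* consists of sampling instants $t_1<t_2<\cdots$ and one deterministic rule, shared by all agents, that generates an input $u_i(t)$ from $t$ and the samples $z_i(t_k)$ with $t_k\le t$. The rule must give $u_i(t)=0$ as long as all these samples are zero. The protocol achieves *fixed-time consensus at $T_s$* in a scenario if $y_i(t)=y_j(t)$ for all $i,j$ and all $t\ge T_s$.

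The protocol of [6] has this form. The requirement on zero samples excludes sending all agents to a point agreed in advance.

**Definition 2.** System (1) *can intercept within $\tau$* if, for all $x,x'\in M$, some input $v$ gives
$$Y(t,x,v)=Y(t,x',0)\qquad\text{for all }t\ge\tau .$$
Let $T^*\in[0,\infty]$ be the infimum of such $\tau$.

This is an open-loop property of one agent. It holds whenever every state can be steered to every state in time $\tau$. For $\dot x=Ax+Bu$, $y=x$ and $\mathcal U=\mathbb R^m$, one has $T^*=0$ if $(A,B)$ is controllable and $T^*=\infty$ otherwise.

**Assumption 2.** The *limit graph*, formed by the edges present at infinitely many sampling instants, has a spanning tree.

For an infinite sampling sequence this holds, for example, if every $\mathcal G(t)$ has a spanning tree, however often the roots change.

**Lemma 1.** Let $L$ be the Laplacian of a weighted directed graph.

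(i) If the graph has a spanning tree, then $\ker L$ is spanned by $\mathbf 1$. There is a unique probability vector $\xi$ with $\xi^TL=0$, and it vanishes outside $R$.

(ii) A vector $Lw$ cannot equal a nonzero constant on a closed set.

(iii) Let the graph have a spanning tree, let $w$ vanish outside a set $S$, and let $Lw$ equal a constant $\gamma$ on $S$. Then $w\ge0$ or $w\le0$. If $\gamma=0$ and $w\ne0$, then $R\subset S$.

(iv) If $S$ contains no closed set, the principal submatrix $L_{SS}$ is invertible. The vector $e_S$ that vanishes outside $S$ and satisfies $Le_S=1$ on $S$ is positive on $S$.

**Proof:** Part (i) is standard [2]. The vector $\xi$ is the corresponding vector of the closed set $R$, extended by zero.

At a maximizer $j$ of $w$ one has $(Lw)_j\ge0$, with equality only if all neighbors of $j$ are maximizers. The symmetric statement holds for minimizers. Applying this within a closed set gives (ii).

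In (iii), $\gamma>0$ excludes a negative minimum, and $\gamma<0$ excludes a positive maximum. If $\gamma=0$, a positive maximum is attained on a closed subset of $S$, hence on all of $R$. The same holds for a negative minimum, so the two cannot both occur.

In (iv), let $w$ vanish outside $S$ with $Lw\ge0$ on $S$. A negative minimum would be attained on a closed subset of $S$, so $w\ge0$. Applying this to $\pm w$ gives invertibility. Also $e_S\ge0$, and $e_S(j)=0$ with $j\in S$ would give $(Le_S)_j\le0$. ∎

The proposed protocol has a probing phase and a planning phase. Let $T_s>T^*$. Fix any $T_0\in(0,T_s-T^*)$ and any disjoint nonempty open intervals $I_1<I_2<\cdots$ in $(0,T_0)$. Put $t_0=0$. The *record* of agent $i$ after $k$ samples is $H_i^k=(z_i(t_1),\dots,z_i(t_k))$. The probing input is
$$u_i(t)=\epsilon\sin P_k(t,H_i^{k-1}),\qquad t_{k-1}\le t<t_k, \tag{3}$$
where
$$P_k(t,H)=\sum_{s\ge0}\sum_{\alpha\ne0}\theta_{k,s,\alpha}\frac{t^sH^\alpha}{s!\,\alpha!},\qquad \theta_{k,s,\alpha}\in[-1,1]^m,\qquad t_k\in I_k .$$
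Each $P_k$ is entire and vanishes at $H=0$, and $P_1=0$. Let $\vartheta_k$ collect $t_k$ and the coefficients of $P_k$. From the end of sampling until $T_0$, the input is zero.

For the planning phase, each admissible scenario will be assigned a target output $y^*$. The *plan set* of agent $i$ is
$$\mathcal K_i=\{v:\ Y(t-T_0,x_i(T_0),v)=y^*(t)\ \text{for all }t\ge T_s\}. \tag{4}$$
If $y^*$ is an unforced output from $T_0$ on, this set is nonempty because $T_s-T_0>T^*$.

The agent does not know the scenario. For each complete record $H$, select one admissible scenario and one agent in it that produce $H$. Let $v_H=0$ if the zero input lies in that agent's plan set, and let $v_H$ be any element of that set otherwise. If no scenario produces $H$, let $v_H=0$. An agent with record $H$ applies
$$u_i(t)=v_H(t-T_0),\qquad t\ge T_0. \tag{5}$$
Then (3) and (5) form a protocol that achieves $y_i=y^*$ on $[T_s,\infty)$, provided that the following property holds.

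**(P)** If two agents of any two admissible scenarios have the same complete record, then their plan sets are equal or both contain the zero input. The plan set of an agent with zero record contains the zero input.

To verify (P), run two scenarios side by side under (3). They may be two copies of one scenario. Let $V=V_1\sqcup V_2$ be the set of their $N_1+N_2$ agents, $X(t)\in M^V$ the joint state, and $L_k$ the block-diagonal Laplacian at $t_k$.

A *partition* $\mathcal P$ of $V$ will always have one distinguished class $Z$, which may be empty. A vector, or a family of inputs, indexed by $V$ is *adapted* if it is constant on each class and zero on $Z$. The partition is *invariant for $(L,X)$* if, under every adapted family of inputs applied from $X$, the vector $Ly(t)$ is adapted for all $t\ge0$.

Let $\mathcal P_k$ group the agents by their records $H_j^k$, with $Z$ the class of the zero record. Step $k$ is *regular* if $\mathcal P_{k-1}$ is invariant for $(L_k,X(0))$. All inputs before $t_k$ are adapted to $\mathcal P_{k-1}$, so a regular step has $\mathcal P_k=\mathcal P_{k-1}$.

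**Lemma 2.** Under Assumption 1, the parameters $\vartheta_1,\vartheta_2,\dots$ can be chosen once for all scenarios so that every pair of scenarios has at most
$$(n+1)(N_1+N_2)+q$$
irregular steps. Here $q$ is the number of distinct irrational values among the weights of the pair.

**Proof:** A *pattern* of length $k$ specifies $N_1$, $N_2$, $q$ and, for each weight at each of the first $k$ instants, either a rational number or one of $q$ symbols. There are countably many patterns. Given a pattern and $\vartheta_1,\dots,\vartheta_k$, the run up to $t_k$ is determined by the point
$$\omega\in\Omega=M^{N_1+N_2}\times\mathbb R^q$$
that lists the initial states and the values of the symbols. The run is analytic in $\omega$.

Fix a pattern, the parameters $\vartheta_1,\dots,\vartheta_{k-1}$ and a partition $\mathcal P$. Let $\Lambda(X)$ be the squared distance from $L_ky$ to the space of adapted vectors, and put $D(\omega,\vartheta_k)=\Lambda(X(t_k))$.

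*First, if $\mathcal P_{k-1}=\mathcal P$ at $\omega$ and $D(\omega,\cdot)\equiv0$, then step $k$ is regular at $\omega$.*

Different classes have different records, and only $Z$ has the zero record. By interpolation, every adapted family of polynomials $g_j(t)$ equals $P(t,H_j^{k-1})$ for a polynomial $P$ with $P(t,0)=0$. For small $\lambda$, the polynomial $\lambda P$ is an allowed $P_k$. Analyticity in $\lambda$ then gives $\Lambda(X(t))=0$ for $t\in I_k$ under the inputs $\epsilon\sin g_j$. By approximation almost everywhere, the same holds for all adapted piecewise constant inputs with values in the cube.

Now apply adapted piecewise constant inputs with a given number of pieces from $X(t_{k-1})$. The final value of $\Lambda$ is analytic in the values and durations of the pieces. These range over a convex set, and the function vanishes on a nonempty open subset, so it vanishes identically. A further approximation covers all adapted inputs. Hence $\mathcal P$ is invariant for $(L_k,X(t_{k-1}))$.

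It remains to go back to time zero. Let $\mathcal X$ be the set of states $X$ such that $\mathcal P$ is invariant for $(L_k,X)$. It is the common zero set of a family of analytic functions, one for each piecewise constant adapted input and each time. Adapted inputs map $\mathcal X$ into itself. For $l<k$, the inputs on $[t_{l-1},t_l)$ are adapted and extend analytically to all $t$, with values in the cube. If $X(t_l)\in\mathcal X$, continuing these inputs gives an analytic curve that lies in $\mathcal X$ for $t\ge t_l$, and therefore also at $t_{l-1}$. Thus $X(0)\in\mathcal X$.

*Second, if $D(\omega,\cdot)\not\equiv0$, then $D(\omega,\vartheta_k)\ne0$ for almost every $\vartheta_k$*, with respect to the product of uniform distributions.

Indeed, $D(\omega,\cdot)$ is continuous in the product topology. Hence suitable values of finitely many coordinates make it nonzero whatever the other coordinates are. For each value of the other coordinates, it is then a nonzero analytic function of those finitely many. Fubini's theorem gives the claim.

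*Finally, the irregular steps are counted.* Call step $k$ *hidden* if it is irregular and $\mathcal P_k=\mathcal P_{k-1}$. Let $E_{k,\nu}\subset\Omega$ be the set of points with at least $\nu$ hidden steps among the first $k$, and let $d=\dim\Omega$. The parameters are chosen inductively so that, for every pattern, $E_{k,\nu}$ is covered by countably many connected analytic submanifolds of dimension at most $d-\nu$. For $\nu>d$ this means that $E_{k,\nu}$ is empty.

The cases $k=0$ and $\nu=0$ are trivial. A point of $E_{k,\nu}$ either lies in $E_{k-1,\nu}$, or lies in $E_{k-1,\nu-1}$ and has step $k$ hidden. Take a manifold $W$ from the cover of $E_{k-1,\nu-1}$ and a partition $\mathcal P$. If $W$ has a point at which $\mathcal P_{k-1}=\mathcal P$ and step $k$ is irregular, select one such point. For a given pattern, this condition does not involve $\vartheta_k$.

Over all patterns and all $\nu$, $W$ and $\mathcal P$, countably many points are selected. By the first two steps, almost every $\vartheta_k$ makes the corresponding $D$ nonzero at each of them. Fix such a $\vartheta_k$.

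The points of $W$ with $\mathcal P_{k-1}=\mathcal P$ and step $k$ hidden are now zeros of an analytic function that does not vanish identically on $W$. If $W$ is a point, there are none. Otherwise, at each zero, some partial derivative of order at least zero vanishes and has a nonzero gradient. The zero set is thus covered by countably many connected analytic hypersurfaces of $W$. This completes the induction.

Consequently, there are at most $d=n(N_1+N_2)+q$ hidden steps. Add to $V$ one fictitious agent with zero record. Every other irregular step strictly refines the partition of this enlarged set, so there are at most $N_1+N_2$ of them. ∎

The next lemma describes what an invariant partition forces two networks to share. Call a state $x$ *responsive* if $Y(t,x,v)\ne Y(t,x,0)$ for some $t$ and $v$.

**Lemma 3.** Let $L=\mathrm{diag}(L^{(1)},L^{(2)})$, where both graphs have spanning trees, with root sets $R_1$ and $R_2$. Let $\mathcal P$ be invariant for $(L,X)$, and let all entries $x_j$ of $X$ be responsive. Put $\eta_j(t)=Y(t,x_j,0)$. Order the classes in any way, and let $C_a$ be the least class meeting $R_a$, for $a=1,2$. Call a class *anchored* if it is $Z$ or contains $R_1$ or $R_2$. Then:

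(a) $Z\cap V_a$ is empty or closed, and every anchored class that meets $V_a$ contains $R_a$.

(b) All $j\in C_a\cap V_a$ have the same unforced output $\eta_j$, denoted by $\eta^{(a)}$.

(c) If $i\in V_1$ and $i'\in V_2$ lie in the same unanchored class, there is $\kappa>0$ such that
$$Y(t,x_i,v)-\eta^{(1)}(t)=\kappa\big(Y(t,x_{i'},v)-\eta^{(2)}(t)\big)\quad\text{for all }t,v. \tag{6}$$

(d) Identity (6) also holds with $\eta^{(a)}$ replaced by $\sum_{j\in V_a}\xi^{(a)}_j\eta_j$, where $\xi^{(a)}$ is given by Lemma 1(i).

**Proof:** Put $r_j(t,v)=Y(t,x_j,v)-\eta_j(t)$. For a class $S\ne Z$, let $r^S(t,v)$ equal $r_j(t,v)$ on $S$ and zero elsewhere. Use invariance once with zero inputs, and once with the input $v$ on $S$ alone. This shows that
$$L\eta(t)\ \text{ and }\ Lr^S(t,v)\ \text{ are adapted}. \tag{7}$$
Call any one output coordinate of any $r^S(t,v)$ a *response vector* of $S$. For each $j\in S$, some response vector is nonzero at $j$. By Lemma 1(iii), a response vector has one sign on each $V_a$.

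*Part (a).* For $i\in Z$ and a response vector $w$ of $S\ne Z$, (7) gives $\sum_{j\in S}a_{ij}w_j=0$. The terms have one sign, so $i$ has no neighbor in $S$. Hence $Z\cap V_a$ is empty or closed, and in the latter case it contains $R_a$.

Let $S\ne Z$ be anchored and meet $V_a$. Take a response vector $w$ of $S$ that is nonzero on $V_a$. Since $S$ contains a closed set, Lemma 1(ii) shows that the constant value of $Lw$ on $S$ is zero. Lemma 1(iii) gives $R_a\subset S$.

In particular, the only class meeting $V_a$ that can be anchored is $C_a$.

*Part (b).* An unanchored class $S$ contains no closed set, so Lemma 1(iv) defines $e_S$ on $V$. Let $\rho_S(t,v)$ be the value of $Lr^S(t,v)$ on $S$. Invertibility of $L_{SS}$ gives
$$r_j(t,v)=e_S(j)\,\rho_S(t,v),\qquad j\in S. \tag{8}$$
Since $\rho_S\not\equiv0$, (7) shows that $Le_S$ is adapted. Let $Q_{S'S}$ be its value on the class $S'$. For $S'\ne S$,
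$$Q_{S'S}=-\sum_{j\in S}a_{ij}e_S(j)\qquad\text{for every }i\in S'. \tag{9}$$
Thus, if one member of $S'$ has a neighbor in $S$, every member of $S'$ does.

Suppose that $\mu$ classes meet $V_a$. Let $F_a$ be the space of $w\in\mathbb R^{V_a}$ such that $L^{(a)}w$ is constant on each class. The kernel of $L^{(a)}$ has dimension one and its range does not contain $\mathbf 1$, so $\dim F_a\le\mu$. The vector $\mathbf 1$ and the restrictions of $e_S$, for the classes $S\ne C_a$ meeting $V_a$, are $\mu$ independent elements of $F_a$. They form a basis. By (7),
$$\eta(t)=\eta^{(a)}(t)\mathbf 1+\sum_{S\ne C_a}g_S^{(a)}(t)\,e_S\quad\text{on }V_a, \tag{10}$$
with coefficients in $\mathbb R^p$. Evaluating (10) on $C_a$ proves (b).

*Part (c).* Let $\mathcal B$ be the set of unanchored classes that meet both $V_1$ and $V_2$. It contains the class of $i$ and $i'$. By (9), if a member of a class in $\mathcal B$ has a neighbor in an unanchored class $S$, then $S\in\mathcal B$. Let $\mathcal R_a$ be the set of classes meeting $R_a$. It is claimed that
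$$C_1\text{ and }C_2\text{ are both anchored,}\quad\text{or}\quad\mathcal R_1=\mathcal R_2\subset\mathcal B\ \text{ and }\ C_1=C_2. \tag{11}$$

By symmetry, suppose that $C_1$ is unanchored. Then all classes meeting $V_1$ are unanchored. Every element of $R_1$ is reached from $i$ by passing repeatedly to a neighbor, so $\mathcal R_1\subset\mathcal B$.

The restrictions of $e_S$, for all $\mu$ classes meeting $V_1$, now form another basis of $F_1$. Hence $\mathbf 1=\sum_S\beta_Se_S$ on $V_1$, with all $\beta_S>0$. Define $w=\sum_{S\in\mathcal R_1}\beta_Se_S$ on all of $V$. It equals $1$ on the closed set $R_1$, so $Lw=0$ on $R_1$. Since $Lw$ is adapted, it vanishes on every class in $\mathcal R_1$, that is, on the support of $w$.

The restriction of $w$ to $V_2$ is nonzero, so Lemma 1(iii) gives $\mathcal R_2\subset\mathcal R_1$. Then $C_2$ is unanchored, and the same argument gives the reverse inclusion. This proves (11).

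Put $\mathcal D=\mathcal B\setminus\{C_1,C_2\}$. Apply $L^{(a)}$ to (10) and evaluate on $S'\in\mathcal D$. By (9) and (11), only classes in $\mathcal D$ contribute:
$$\sum_{S\in\mathcal D}Q_{S'S}\,g_S^{(a)}(t)=(L\eta(t))_{S'},\qquad S'\in\mathcal D. \tag{12}$$
Neither the matrix nor the right side depends on $a$.

The matrix is invertible. Indeed, a null vector $g$ gives a vector $w=\sum_{S\in\mathcal D}g_Se_S$ with $Lw=0$ on the union of the classes in $\mathcal D$. This union does not contain $R_1$. By Lemma 1(iii), $w=0$ on $V_1$, so $g=0$.

Therefore $g_S^{(1)}=g_S^{(2)}=:g_S$ for $S\in\mathcal D$. The class $S$ of $i$ and $i'$ either lies in $\mathcal D$ or equals $C_1=C_2$. In the latter case put $g_S=0$. By (8) and (10),
$$Y(t,x_j,v)-\eta^{(a)}(t)=e_S(j)\big(\rho_S(t,v)+g_S(t)\big),\qquad j\in S\cap V_a .$$
This is (6), with $\kappa=e_S(i)/e_S(i')$.

*Part (d).* In the first case of (11), $R_a\subset C_a$, so the weighted mean equals $\eta^{(a)}$. In the second case, write $\mathcal R=\mathcal R_1=\mathcal R_2$. Any $C\in\mathcal R$ can be made least by changing the order, and $\kappa$ does not change. This gives one identity (6) for each $C\in\mathcal R$.

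Put $\pi_C^{(a)}=\sum_{j\in C\cap V_a}\xi_j^{(a)}$. From $(\xi^{(a)})^TL^{(a)}=0$, both $\pi^{(1)}$ and $\pi^{(2)}$ are left null vectors of $(Q_{S'S})_{S',S\in\mathcal R}$. The invertibility argument above also applies to $\mathcal R\setminus\{C_1\}$, so this matrix has nullity at most one. Both vectors sum to one, so they are equal. Averaging the identities (6) with these weights proves (d). ∎

**Remark 1.** The factor $\kappa$ need not be one. Let $\dot y_i=\beta_iu_i$ with an unknown constant $\beta_i>0$, and let a follower sense a leader with unknown weight $a$. The follower can learn only $a\beta_i$ and $a$ times its distance from the leader. It cannot learn the distance, but it knows which inputs close it.

The main result can now be stated.

**Theorem 1.** Suppose that Assumption 1 holds.

(i) If $T_s>T^*$, one protocol of the form (3), (5) achieves fixed-time consensus at $T_s$ in every scenario satisfying Assumption 2, for every $N$. From $T_s$ on, the common output is the unforced continuation, from time $T_0$, of the output of a root of the limit graph.

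(ii) If $T_s<T^*$, no protocol achieves fixed-time consensus at $T_s$ for all initial states, even for two agents joined by one fixed, known edge.

**Proof:** For (ii), the agent without a neighbor measures only zeros, so its output is $Y(t,x',0)$. If the protocol succeeds from all initial states, the inputs of the other agent show that (1) can intercept within $T_s$. Hence $T_s\ge T^*$.

For (i), note first that every state is responsive. If $x$ were not, Definition 2 would give $Y(t,x,0)=Y(t,x',0)$ for every $x'$ and all large $t$. By analyticity this would also hold at $t=0$, and $c$ would be constant.

Next, choose the probing parameters by Lemma 2. In each scenario satisfying Assumption 2, let $i^*$ be a root of the limit graph whose complete record is lexicographically least among the roots. Set
$$y^*(t)=Y(t-T_0,x_{i^*}(T_0),0).$$

It remains to verify (P). Take two such scenarios. The partitions $\mathcal P_k$ are eventually equal to the partition $\mathcal P$ by complete records. By Lemma 2, all sufficiently late steps are regular.

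Let $L$ be the sum of the finitely many matrices that occur infinitely often among the $L_k$. Then $\mathcal P$ is invariant for $(L,X(0))$. All inputs before $T_0$ are adapted to $\mathcal P$, so it is also invariant for $(L,X(T_0))$. The two blocks of $L$ have exactly the edges of the two limit graphs.

Apply Lemma 3 at $X(T_0)$, with the classes ordered lexicographically by their records. The selected root of scenario $a$ lies in $C_a$, so its target is $\eta^{(a)}(t-T_0)$. Let $i\in V_1$ and $i'\in V_2$ have the same record. If their class is unanchored, (6) gives $\mathcal K_i=\mathcal K_{i'}$. If it is anchored, it equals both $C_1$ and $C_2$ by (a), and the zero input lies in both plan sets by (b). The class of the zero record is anchored, so (P) holds. ∎

A bound on the size of the network removes the accumulation of sampling instants.

**Theorem 2.** Suppose that Assumption 1 holds and $T_s>T^*$. Given integers $\bar N\ge1$, $\bar q\ge0$ and $\ell\ge1$, put
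$$K=\ell\,\big(2(n+1)\bar N+2\bar q+1\big),$$
and divide $t_1,\dots,t_K$ into consecutive blocks of $\ell$ instants. The *union graph* of a block consists of the edges present at some instant of the block. Consider all scenarios with $N\le\bar N$ and at most $\bar q$ distinct irrational weights in which either

(A) all union graphs are the same and have a spanning tree, or

(B) all union graphs are strongly connected.

One protocol with only $K$ samples achieves fixed-time consensus at $T_s$ in all these scenarios. The common output is $Y(t,x_{i^*}(0),0)$ for some root $i^*$. In particular, $2(n+1)\bar N+1$ samples suffice for all fixed graphs with rational weights, a spanning tree and at most $\bar N$ vertices.

**Proof:** Use the first $K$ steps of (3), with the parameters of Lemma 2. In each scenario, all union graphs have the same root set. Let $i^*$ be a root with lexicographically least record, and set $y^*(t)=Y(t,x_{i^*}(0),0)$.

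Take two scenarios. By Lemma 2, some block consists of regular steps only. On this block the partition is a constant $\mathcal P$. It is invariant for $(L,X(0))$, where $L$ is the sum of the $L_k$ over the block. Apply Lemma 3 at $X(0)$ with the lexicographic order. A least record has a least prefix, so the selected root of scenario $a$ lies in $C_a$ and its target is $\eta^{(a)}$.

Let $i\in V_1$ and $i'\in V_2$ have the same complete record. They lie in one class $S$ of $\mathcal P$, and they applied the same input before $T_0$. If $S$ is unanchored, apply (6) to this input followed by an arbitrary one. This gives $\mathcal K_i=\mathcal K_{i'}$.

If $S$ is anchored, it contains $R_1$, which is closed at every sampling instant. By Lemma 1(ii), the samples shared by the members of $R_1$ are zero. Hence $S=Z=C_1=C_2$. By Lemma 3(a), $Z\cap V_a$ is closed in the union graph of the block. It is therefore closed at every sampling instant: under (A) the union graph never changes, and under (B) the set is all of $V_a$.

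By Lemma 3(b), all members of $Z\cap V_a$ have the unforced output $\eta^{(a)}$. Induction on $k$ shows that they measure only zeros and apply no input before $T_0$. Thus the zero input lies in both plan sets. This case includes the zero record, so (P) holds. ∎

The next result shows that, for state measurements and bounded data, finite precision suffices for any given accuracy.

**Theorem 3.** Suppose that Assumption 1 holds with $M=\mathbb R^n$ and $c(x)=x$, and that every state can be steered to every state in time $T_s-T_0$. Consider fixed graphs with weights in $\{0,1\}$, a spanning tree and $N\le\bar N$, with all initial states in a given compact set. For every $\varepsilon>0$ there are a number $\delta>0$, a finite list of inputs, and a rule selecting one of them from the record, with the following property. If the agents run (3) for $K=2(n+1)\bar N+1$ samples, each with error at most $\delta$, and apply the selected inputs from $T_0$, then $\|x_i(T_s)-x_j(T_s)\|\le\varepsilon$ for all $i,j$.

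**Proof:** Take the target $x^*=\sum_j\xi_jY(T_s,x_j(0),0)$, and let the plan sets consist of the inputs giving $x_i(T_s)=x^*$. They are nonempty by hypothesis. The proof of Theorem 2, with Lemma 3(d) in place of (c), gives (P). Hence each error-free record $H$ has one input $v_H$ that is correct for every agent producing $H$.

Let $s$ range over the compact set of triples consisting of a graph, initial states and one agent. Let $e$ collect all sampling errors. The record $H(s,e)$ of that agent is continuous in $(s,e)$. So is its terminal error $E(s,e,v)=\|x_i(T_s)-x^*\|$, for each fixed $v$.

For each error-free record $H$ there is $\delta_H>0$ such that
$$\|e\|<\delta_H\ \text{ and }\ \|H(s,e)-H\|<\delta_H\quad\Longrightarrow\quad E(s,e,v_H)<\varepsilon/2 .$$
Otherwise compactness would give an $s$ with $H(s,0)=H$ and $E(s,0,v_H)\ge\varepsilon/2$.

Finitely many of the open balls with center $H$ and radius $\delta_H$ cover the compact set of error-free records. For small $\delta$, every corrupted record lies in one of these balls and $\|e\|$ is smaller than all their radii. The rule selects $v_H$ for the first such ball. ∎

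**Remark 2.** Unknown constants can be included in the state. Theorems 1 and 2 therefore cover uncertain and nonidentical agents, provided that Definition 2 holds for the enlarged state. They also cover input constraints. For $\dot x=u$ on the circle, with $|u|\le1$ and $y=(\cos x,\sin x)$, one has $T^*=\pi$. Every settling time above $\pi$ is then achievable, whatever the size of the network.

**Remark 3.** The spanning tree and the linear number of samples are necessary. Choose $x,x'$ with $c(x)\ne c(x')$. By analyticity, their unforced outputs differ at some $t\ge T_s$.

In a fixed graph without a spanning tree, start two disjoint closed sets at $x$ and at $x'$. Their members never apply an input, so consensus fails.

On a directed path with $\bar N$ agents, start the root at $x'$ and all other agents at $x$. After $k$ samples, the agents at distance more than $k$ from the root have measured only zeros. Every protocol thus needs at least $\bar N-1$ samples, and infinitely many if no bound on $N$ is given.

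**Remark 4.** Analyticity cannot be weakened to smoothness. Let $\dot x=1+u$ with $x,u\in\mathbb R$. Let $c(x)=e^{-1/x}$ for $x>0$ and $c(x)=0$ otherwise. Then $T^*=0$. Given any protocol, choose $s>T_s$ and $\delta\in(0,1)$ such that $[s,s+\delta]$ contains no sampling instant. Start a follower at $-s$ and its leader at $-s-1$. All samples before $s+\delta$ are zero, and the outputs differ on $(s,s+\delta)$.

**Remark 5.** The results concern solvability. The plan $v_H$ is defined by selecting a scenario consistent with the record, and no efficient algorithm for this selection is claimed. In Theorem 1 the selection uses an infinite record. Lyapunov stability is not claimed, and tolerance to noise is proved only in the setting of Theorem 3.

## IV. Application to Spacecraft Formation Flying

In [6], each spacecraft measures relative positions and velocities and can accelerate in any direction of the orbital frame. Here each spacecraft has one reversible body-fixed thruster and three torque inputs. It has no attitude, rate or velocity sensor, and it does not know its mass or inertia.

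For a circular reference orbit with rate $n_r$, Hill's equations and the rigid-body equations give
$$\begin{aligned}
\ddot r_i&=A_1r_i+A_2\dot r_i+m_i^{-1}F_iO_ib_3,\\
\dot O_i&=O_i[\omega_i]-n_r[b_3]O_i,\\
J_i\dot\omega_i&=(J_i\omega_i)\times\omega_i+\gamma_i .
\end{aligned} \tag{13}$$
Here $b_1,b_2,b_3$ is the standard basis, $[w]$ is the matrix of $w\times\cdot$, $A_1=\mathrm{diag}(3n_r^2,0,-n_r^2)$ and $A_2=-2n_r[b_3]$. The attitude is $O_i\in SO(3)$ and the angular velocity is $\omega_i$. The thrust $F_i\in\mathbb R$ and the torque $\gamma_i\in\mathbb R^3$ are unconstrained.

Let $h_i$ be the constant formation offset of spacecraft $i$, and put $y_i=r_i-h_i$. The only measurement is
$$z_i=\sum_j a_{ij}(t)\,(r_i-r_j-h_i+h_j).$$

**Theorem 4.** Let $T_s>0$, and let the masses and the positive definite inertia matrices in (13) be unknown and possibly different. Under the graph conditions of Theorem 1, or those of Theorem 2 with $n=22$, there is a protocol giving
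$$r_i(t)-r_j(t)=h_i-h_j,\qquad\dot r_i(t)=\dot r_j(t)$$
for all $i,j$, all $t\ge T_s$ and all initial states.

**Proof:** Append the constants $h_i$, $m_i$ and $J_i$ to the state, which then has dimension $12+3+1+6=22$. The system is analytic. It is forward complete, because $\frac{d}{dt}(\omega^TJ\omega)=2\omega^T\gamma$, the group $SO(3)$ is compact, and the equation for $r$ is linear with locally bounded forcing. It remains to show that $T^*=0$.

Let $\tau>0$. Let $d$ be the output of a controlled spacecraft with offset $h$, minus that of an unforced one with offset $h'$. Then
$$\ddot d=A_1d+A_2\dot d+A_1(h-h')+m^{-1}FOb_3 .$$
The torque can realize any twice continuously differentiable attitude path with the given initial data. Choose a path on which $Ob_3$ equals $b_1$, $b_2$ and $b_3$ on three disjoint subintervals of $(0,\tau)$. From $\tau$ on, let $Ob_3$ be constant and parallel to $A_1(h-h')$. Put
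$$A=\begin{bmatrix}0&I_3\\A_1&A_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\end{bmatrix}.$$
Thrust on the $l$th subinterval can change $(d,\dot d)(\tau)$ by any vector in the controllable subspace of $(A,Bb_l)$, since $e^{At}$ maps this subspace onto itself. The three subspaces sum to the controllable subspace of $(A,B)$, which is $\mathbb R^6$. Hence $(d,\dot d)(\tau)=0$ can be achieved. A constant thrust then cancels $A_1(h-h')$ and keeps $d=0$.

Theorems 1 and 2 give the position identity, and differentiation gives the velocity identity. ∎

**Example.** Consider six spacecraft that must form a regular hexagon, as in [6], over any unknown fixed unweighted graph with a spanning tree. Then $2\cdot23\cdot6+1=277$ exact samples of $z_i$ per spacecraft suffice for exact formation at any assigned time. Actuator limits and collisions are not considered.

## V. Conclusions

For analytic, forward complete agents with a common clock and exact samples, fixed-time consensus from summed relative outputs reduces to an open-loop property of one agent. No settling time below the interception time $T^*$ is achievable. Every settling time above it is achievable over any finite family of switching directed graphs whose limit graph has a spanning tree. Under the size and connectivity conditions of Theorem 2, finitely many samples suffice. The boundary case $T_s=T^*$ and the efficient computation of the plans remain open.
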